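# The Limit of the Eirola–Nevanlinna Updates

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The method of Eirola and Nevanlinna improves an approximate inverse $H_k$ of $A$ by one rank-one update per sweep. We ask what an infinite run produces in Hilbert space. Suppose that the first residual is cyclic for $E=I-AH_0$ and that no breakdown occurs. The strong limit $H_\infty$ exists but need not be $A^{-1}$. The spectral radius of $I-AH_\infty$ is at most the essential norm of $E$. It is at most half of that norm if $E$ is self-adjoint, and at most a quarter if $E$ is semidefinite. All three constants are sharp. The inverse is obtained if $E$ is compact and semidefinite, or if $E$ is definite with condition number at most 4, and the number 4 cannot be increased.

## 1. FORMULATION OF THE PROBLEM

This note concerns the approximate inverses built by the scheme of Eirola and Nevanlinna [5] for solving $Ax=b$.

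Let $A$ and $H_0$ be bounded invertible operators on a complex Hilbert space. With $r_k=b-Ax_k$ and $E_k=I-AH_k$, one sweep is

$$u_k=H_kE_kr_k,\qquad c_k=\frac{Au_k}{|Au_k|},\tag{1.1a}$$

$$H_{k+1}=H_k+\frac{u_kc_k^*E_k}{|Au_k|},\qquad x_{k+1}=x_k+H_{k+1}r_k .\tag{1.1b}$$

Thus $E_{k+1}=(I-c_kc_k^*)E_k$ and $r_{k+1}=E_{k+1}r_k$. Write $E=E_0$. Since $Au_k=E_k(I-E_k)r_k$ lies in the range of $E_k$, induction shows as in [5] that the $c_k$ are orthonormal and

$$E_k=Q_kE,\tag{1.2}$$

where $Q_k$ projects orthogonally onto $V_k=\{c_0,\dots,c_{k-1}\}^\perp$.

In dimension $n$, a run of $n$ sweeps therefore ends with $H_n=A^{-1}$. From now on the dimension is infinite, and we ask whether an infinite run gives the inverse too. We assume throughout:

(i) $r_0$ is cyclic, i.e., $r_0,Er_0,E^2r_0,\dots$ span a dense subspace;

(ii) $Au_k\ne0$ for all $k$.

The $c_k$ never leave the Krylov space of $r_0$, so (i) removes a trivial obstruction. We shall see that (i) implies (ii) when $AH_0+(AH_0)^*$ is positive definite, the safe case of [5].

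Let $Q$ project orthogonally onto $V=\bigcap_kV_k$. By (1.2),

$$E_k\to E_\infty:=QE,\qquad H_k\to H_\infty:=A^{-1}(I-E_\infty)\tag{1.3}$$

strongly. The spectral radius $\rho(E_\infty)$ is the worst-case convergence factor of the plain iteration when $H_\infty$ is reused for other right-hand sides.

For the choice $u_k=H_kr_k$, which gives GMRES [5], the $c_k$ are the Arnoldi vectors of a cyclic vector, and so $H_\infty=A^{-1}$. The choice (1.1a) raises the polynomial degree by two per sweep but stores only one direction, and part of $E$ may survive for ever. Section 2 bounds the surviving part, and Section 3 shows that the bounds on its spectral radius are sharp.

The method has been compared with GMRES and Broyden's methods in [10, 11]. To our knowledge the limit (1.3) has not been studied. Broyden matrices can have a wrong limit [3, 8], while symmetric rank-one matrices have the right one if the steps are uniformly linearly independent [2]. Our constant $1/4$ also occurs in Lorentz's theorem [7] that polynomials $\lambda^kp_k(\lambda)$, $\deg p_k\le k$, which are uniformly bounded on $[0,1]$ tend to zero on $[0,1/4)$. We do not use that theorem. We borrow the relation between QR steps and changes of the Lanczos starting vector [6], and the idea of a positive commutator estimate [9].

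## 2. PROPERTIES OF THE LIMIT

Let $B_k=Q_kE|_{V_k}$ and $B=QE|_V$. Since $E_\infty^{n+1}=B^nE_\infty$ and $B=E_\infty|_V$, we have $\rho(E_\infty)=\rho(B)$. Let $w_k$ be the unit vector along $AH_kr_k=r_k-E_kr_k\in V_k$, and put

$$K_k^j=\operatorname{span}\{w_k,B_kw_k,\dots,B_k^{j-1}w_k\},\qquad K_k=\overline{\textstyle\bigcup_jK_k^j},$$

with $K_k^0=\{0\}$. By (i), $K_0$ is the whole space. We write $\xi\parallel\eta$ if $\xi$ is a nonzero multiple of $\eta$.

PROPOSITION 2.1. *Under* (i) *and* (ii):

(a) $c_k\parallel B_kw_k$ *and* $w_{k+1}\parallel Q_{k+1}Ec_k$.

(b) $B_kK_k^{j+1}=\operatorname{span}\{c_k\}\oplus K_{k+1}^j$.

(c) $\dim K_k=\infty$ *and* $B^kV\subset K_k$.

*Moreover,* (i) *implies* (ii) *if* $\operatorname{Re}\langle AH_0\xi,\xi\rangle>0$ *for all* $\xi\neq0$.

*Proof.* (a): The first relation follows from $Au_k=E_kAH_kr_k$. Put $s=E_kr_k$. Then $r_{k+1}=s-\langle s,c_k\rangle c_k$ and $Q_{k+1}(I-E)s=Q_{k+1}Au_k=0$. Hence

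$$AH_{k+1}r_{k+1}=Q_{k+1}(I-E)r_{k+1}=\langle s,c_k\rangle\,Q_{k+1}Ec_k,\tag{2.1}$$

and this vector is nonzero by (ii).

(b): The left side is spanned by $c_k,B_kc_k,\dots,B_k^jc_k$. Modulo $c_k$ we have $B_kc_k\parallel w_{k+1}$, and $B_k$ agrees with $B_{k+1}$ on $V_{k+1}$. Now use induction on $j$.

(c): By (b), $\dim K_k=\infty$ implies $\dim K_{k+1}=\infty$. Put $N_k=V_k\ominus K_k$. Again by (b),

$$N_{k+1}=\{\xi\in V_k: B_k^*\xi\in N_k\}\supset N_k .$$

Thus every $N_k$ lies in $V$, and $B^*N_{k+1}=QB_k^*N_{k+1}\subset N_k$. As $N_0=\{0\}$, we get $(B^*)^kN_k=\{0\}$, i.e., $B^kV\subset K_k$.

For the last claim, suppose that $k$ sweeps have been made, that $AH_kr_k\ne0$, and that $\dim K_k=\infty$. Then $Au_k\parallel B_kw_k\ne0$ and $Q_{k+1}Ec_k\ne0$. Also $\langle Au_k,s\rangle=\langle AH_0s,s\rangle\ne0$. So (2.1) and (b) carry the hypothesis over to $k+1$. ∎

In terms of the Arnoldi matrix of $(B_k,w_k)$, a sweep is an unshifted QR step followed by deletion of the first row and column. To stay in $V$, a vector must recede along the Arnoldi basis fast enough to escape the deletions. The next proof shows that this is impossible at large spectral values.

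Let $|E|_e$ denote the essential norm, the distance from $E$ to the compact operators. "Semidefinite" means that $E=E^*$ and that $E\ge0$ or $E\le0$.

THEOREM 2.1. *Assume* (i) *and* (ii). *Then:*

(a) $\rho(E_\infty)\le|E|_e$.

(b) $\rho(E_\infty)\le\frac12|E|_e$ *if $E$ is self-adjoint.*

(c) $\rho(E_\infty)\le\frac14|E|_e$ *if $E$ is semidefinite.*

*Proof.* We use two elementary facts. A weak limit of vectors $\xi_k\in V_k$ lies in $V$. If $\eta_k\to0$ weakly, then $E_k\eta_k\to0$ weakly and $\limsup|E\eta_k|\le|E|_e\limsup|\eta_k|$.

(a): Suppose $\rho(B)>|E|_e$. The spectrum of $B$ in $|z|>|E|_e$ consists of isolated eigenvalues of finite algebraic multiplicity. Choose $|E|_e<s<t<\rho(B)$ with no spectrum in $s\le|z|\le t$. Let $\Pi$ be $Q$ followed by the Riesz projection of $B$ for $|z|>t$. It has finite positive rank, and for some $C$,

$$|B^m\Pi\xi|\ge C^{-1}t^m|\Pi\xi|,\qquad |B^m(I-\Pi)\xi|\le Cs^m|\xi|\qquad(\xi\in V,\ m\ge0).$$

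Fix $m$ with $2Cs^m+4|E|_e^m<C^{-1}t^m$, and put

$$M_k=E_{k+m}\cdots E_{k+1},\qquad \mathcal C=\{\xi\ne0:|\xi-\Pi\xi|\le|\Pi\xi|\}.$$

We claim that $M_k(\mathcal C\cap V_k)\subset\mathcal C$ for all large $k$. Otherwise, along a subsequence, there are $\xi_k\in\mathcal C\cap V_k$ with $|\Pi\xi_k|=1$ and $M_k\xi_k\notin\mathcal C$ which converge weakly to some $\xi\in V$. Then $|\Pi\xi|=1$, $|\xi|\le2$, and $M_k\xi\to B^m\xi$. Further, $M_k(\xi_k-\xi)$ tends weakly to zero and has norm at most $4|E|_e^m+o(1)$. Therefore

$$|\Pi M_k\xi_k|\ge C^{-1}t^m-o(1),\qquad |(I-\Pi)M_k\xi_k|\le2Cs^m+4|E|_e^m+o(1),$$

so $M_k\xi_k\in\mathcal C$ eventually. This proves the claim.

Fix $k$ beyond which the claim holds. The nonzero vectors in the range of $\Pi$ are interior to $\mathcal C$ and belong to $B^kV\subset K_k$. Hence $K_k^{nm}$ meets $\mathcal C$ for some $n$. By Proposition 2.1(b), $M_kK_k^{j+m}=K_{k+m}^j$. Applying the claim $n$ times, we find that $K_{k+nm}^0=\{0\}$ meets $\mathcal C$, which is false.

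For (b) and (c) we need a bound on the speed at which a banded factor moves a vector.

LEMMA. *Let $p\in\{1,2\}$ and $0<\nu\le L$. Let $R$ be an operator on $\ell^2$ with $|R|\le L$ and $R_{ij}=0$ unless $i\le j\le i+p$. Let $D=\operatorname{diag}(1,q,q^2,\dots)$, where $q=1-\delta$ and $0<\delta\le\frac12$. For $T=R$ or $T=R^*$, and a unit vector $\xi$ with $|T^*T\xi-\nu^2\xi|\le\varepsilon$, put*

$$X=\operatorname{Re}\langle DT^*T\xi,\xi\rangle,\qquad Y=\langle DT\xi,T\xi\rangle,\qquad \kappa_p=\frac p2\Big(\frac L\nu-1\Big).$$

*Then, with $C$ depending only on $L$ and $\nu$,*

$$Y\ge(1-\kappa_p\delta)X-C\delta(\delta+\varepsilon)\quad\text{if }T=R,$$

$$X\ge(1-\kappa_p\delta)Y-C\delta(\delta+\varepsilon)\quad\text{if }T=R^*.$$

*Proof.* Split $R=R_0+\dots+R_p$ into diagonals and put $\tilde R=R_0-R_p$. For real $\phi$, the operator $\sum_le^{il\phi}R_l$ is unitarily similar to $R$. Taking $\phi=\pi$ if $p=1$, and averaging over $\phi=\pm\pi/2$ if $p=2$, gives $|\tilde R|\le L$.

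Since $R_lD=q^lDR_l$, we have

$$[D,R]=\delta D\sum_l lR_l+O(\delta^2)=\frac{p\delta}2D(R-\tilde R)+O(\delta^2).$$

Both $D$ and $D^{1/2}$ commute with each $R_l$ up to $O(\delta)$. Hence the same formula holds for $R^*$ and $\tilde R^*$, with the opposite sign. Write $\tilde T$ for $\tilde R$ or $\tilde R^*$ accordingly. As $Y-X=\operatorname{Re}\langle[D,T]\xi,T\xi\rangle$,

$$\pm(Y-X)=\frac{p\delta}2\Big(Y-\operatorname{Re}\langle D\tilde T\xi,T\xi\rangle\Big)+O(\delta^2),$$

with the upper sign for $T=R$. In particular $X=Y+O(\delta)$. Also $\nu^2\langle D\xi,\xi\rangle=X+O(\varepsilon)$, so

$$\begin{aligned}\operatorname{Re}\langle D\tilde T\xi,T\xi\rangle&\le L|D^{1/2}\xi|\sqrt Y+O(\delta)\\&\le\frac L{2\nu}\big(\nu^2\langle D\xi,\xi\rangle+Y\big)+O(\delta)=\frac L\nu Y+O(\delta+\varepsilon).\end{aligned}$$

Substitution gives both inequalities. ∎

(b), (c): By Proposition 2.1(a) the spaces $V_k$ depend only on $w_0$ and on $E$ up to a scalar factor, so in (c) we may take $E\ge0$.

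First we show that

$$\lim_k|B_k|\le|E|_e.\tag{2.2}$$

Take unit vectors $\xi_k\in V_k$ with $|\langle E\xi_k,\xi_k\rangle|\ge|B_k|-1/k$. Along a subsequence $\xi_k=\xi+\eta_k$, with $\xi\in V$ and $\eta_k\to0$ weakly. Then $|\xi|^2+|\eta_k|^2\to1$ and

$$\langle E\xi_k,\xi_k\rangle=\langle B\xi,\xi\rangle+\langle E\eta_k,\eta_k\rangle+o(1).$$

Since $|B|=\rho(B)\le|E|_e$ by (a), and $|B_k|$ is nonincreasing, (2.2) follows.

If the assertion fails, there are $\beta>|E|_e$ and a point $\mu$ of the spectrum of $B$ with $|\mu|>\beta/2$ in case (b), or $\mu>\beta/4$ in case (c). Put

$$\kappa=\beta/|\mu|-1\ \text{ in (b)},\qquad \kappa=\sqrt{\beta/\mu}-1\ \text{ in (c)}.$$

Then $0\le\kappa<1$.

For $0<\varepsilon<|\mu|$, take a unit vector $v$ in the spectral subspace of $B$ for $[\mu-\varepsilon,\mu+\varepsilon]$. Then $v\in B^kV\subset K_k$ for every $k$. With $y_j=\langle Ev,c_j\rangle$ we have $B_kv=Bv+\sum_{j\ge k}y_jc_j$. So there is a $k_0$ such that for $k\ge k_0$,

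$$|B_k|\le\beta,\qquad\sum_{j\ge k}|y_j|^2\le\varepsilon^2,\qquad|B_kv-\mu v|\le2\varepsilon .$$

For such a $k$, let $(e_j)$ and $(e_j'')$ be the orthonormalizations of $(B_k^jw_k)_{j\ge0}$ and $(B_k^jc_k)_{j\ge0}$. Put $D_k=\sum_jq^je_je_j^*$, with $q=1-\delta$ as in the lemma. Proposition 2.1(b) gives

$$\sum_jq^je_j''(e_j'')^*=c_kc_k^*+qD_{k+1}.\tag{2.3}$$

It also shows that $v$ lies in the closed span of either sequence. Let $\xi$ and $\xi''$ be its coordinate vectors. Define

$$Z_k=\langle D_kB_kv,B_kv\rangle\ \text{ in (b)},\qquad Z_k=\operatorname{Re}\langle D_kB_kv,v\rangle\ \text{ in (c)}.$$

We claim that

$$qZ_{k+1}+|y_k|^2\ge(1-\kappa\delta)Z_k-C\delta(\delta+\varepsilon).\tag{2.4}$$

Here and in the rest of the proof, constants depend only on $\beta$ and $\mu$.

In case (b) let $R_{ij}=\langle B_ke_j,e_i''\rangle$. We have $B_ke_j\in\operatorname{span}\{e_0'',\dots,e_j''\}$ and $B_ke_i''\in\operatorname{span}\{e_0,\dots,e_{i+2}\}$, and $R^*R$ represents $B_k^2$ on $K_k$. So the lemma applies to $R$ and $\xi$ with $p=2$, $L=\beta$, $\nu=|\mu|$, and $4\beta\varepsilon$ in place of $\varepsilon$. By (2.3), $Y=|y_k|^2+qZ_{k+1}$.

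The commutator $[D_k,B_k]$ is skew-adjoint, and its norm is $O(\delta)$ because $B_k$ is tridiagonal in the basis $(e_j)$. Hence

$$X-Z_k=\operatorname{Re}\langle[D_k,B_k](B_k-\mu)v,v\rangle=O(\delta\varepsilon),$$

and (2.4) follows.

In case (c) put $F=B_k^{1/2}$, and let $(e_j')$ be the orthonormalization of $(B_k^jFw_k)_{j\ge0}$. The same comparison of spans shows that

$$R_{ij}=\langle Fe_j,e_i'\rangle\quad\text{and}\quad R'_{ij}=\langle Fe_j',e_i''\rangle$$

are upper bidiagonal. The matrices $R^*R$ and $R'R'^*$ represent $B_k$ in the bases $(e_j)$ and $(e_j'')$. Both $R\xi$ and $R'^*\xi''$ are the coordinate vector of $Fv$ in $(e_j')$.

Apply the lemma with $p=1$, $L=\sqrt\beta$, $\nu=\sqrt\mu$ to $(R,\xi)$ and to $(R'^*,\xi'')$. The two values of $Y$ coincide. The first $X$ is $Z_k$. The second is $qZ_{k+1}$, by (2.3) and $v\perp c_k$. Since $\kappa_1=\kappa/2$, the two inequalities together give (2.4).

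Dividing (2.4) by $q$ and using $|Z_k|\le\max(\beta,\beta^2)$, we obtain

$$Z_{k+1}-Z_k\ge\delta\big[(1-\kappa)Z_k-C'(\delta+\varepsilon)\big]-2|y_k|^2.\tag{2.5}$$

Put $Z=\mu^2$ in (b) and $Z=\mu$ in (c). As $\delta\to0$, $D_{k_0}$ tends strongly to the projection onto $K_{k_0}$, so $Z_{k_0}$ tends to $Z+O(\varepsilon)$. We can therefore choose first $\varepsilon$, with its $v$ and $k_0$, and then $\delta$, so that

$$Z_{k_0}\ge Z/2+2\varepsilon^2,\qquad C'(\delta+\varepsilon)\le(1-\kappa)Z/4 .$$

Summing (2.5) and using induction gives

$$Z_k\ge Z/2+(k-k_0)\delta(1-\kappa)Z/4\qquad(k\ge k_0).$$

This contradicts the boundedness of $Z_k$. ∎

COROLLARY 2.1. *Assume* (i) *and* (ii).

(a) *If $E=E^*$ and the spectrum of $E$ or $-E$ lies in $[\beta/4,\beta]$ for some $\beta>0$, then the $c_k$ form an orthonormal basis and $H_k\to A^{-1}$ strongly.*

(b) *If $E$ is semidefinite, then $|E_\infty|\le\frac12(|E|\,|E|_e)^{1/2}$.*

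(c) *If $E$ is compact, then $H_k\to H_\infty$ in norm and $\rho(E_k)\to0$. If $E$ is also self-adjoint, then $A^{-1}=H_\infty(2I-AH_\infty)$. If $E$ is compact and semidefinite, then $H_\infty=A^{-1}$.*

*Proof.* (a): We may take $E\ge0$. For $v\in V$ the theorem gives $\langle Ev,v\rangle\le\frac\beta4|v|^2$, which forces $Ev=\frac\beta4v$. Since $v\perp c_0\parallel Ew_0$, the vector $v$ is orthogonal to every $E^jw_0$. Hence $v=0$.

(b): We have $|E_\infty|^2=|QE^2Q|\le|E|\,|B|$.

(c): Compactness gives $Q_kE\to QE$ in norm. Since $\rho(E_\infty)=0$ and the spectral radius is upper semicontinuous, $\rho(E_k)\to0$. If $E=E^*$, then $B=0$, so $E_\infty^2=0$, which is the stated formula. The last claim follows from (b). ∎

## 3. ON SHARPNESS

To give an example it suffices to specify an operator $E$ and a cyclic unit vector $w_0$. Indeed, scaling $E$ does not change the spaces generated by the recursion in Proposition 2.1(a). After scaling to $|E|<1$, we take $H_0=I$, $A=I-E$ and $r_0=A^{-1}w_0$. Then (i) and (ii) hold.

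The simplest example shows that semidefiniteness is needed in Corollary 2.1. Let $E$ be multiplication by $\lambda$ in $L^2(\sigma)$ and let $w_0=1$, where $\sigma$ is an even probability measure with infinite compact support. By Proposition 2.1(a), all $w_k$ are even functions and all $c_k$ are odd. So $E_\infty$ agrees with $E$ on odd functions, and $|E_\infty|=|E|$. If the support accumulates only at zero, $E$ is compact.

The constants of Theorem 2.1 require more work.

THEOREM 3.1. *In each of the following cases there is a problem satisfying* (i), (ii) *and $0<|E|<1$ for which $\rho(E_\infty)\ge t|E|$:*

(a) $0<t<1$;

(b) $0<t<\frac12$, *with $E$ self-adjoint;*

(c) $0<t<\frac14$, *with $E$ self-adjoint and its spectrum in $[\,t|E|,|E|\,]$.*

*Thus none of the constants in Theorem 2.1 or Corollary 2.1(a) can be lowered.*

*Proof.* (a): Fix $\tau>0$. Let $f$ map the unit disc conformally onto the interior of the ellipse $\{\cos(\phi+i\tau):\phi\in\mathbf R\}$, with $f(0)=0$. It is odd and continuous up to the boundary. Hence

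$$\ell(z)=sf(s),\qquad d(z)=1-f(s)^2\qquad(z=s^2)$$

are bounded analytic functions of $z$. Moreover $\ell(0)=0$, and $d\neq0$ on the circle. Let $g$ be the outer function with $|g|^2=|d|$ on the circle; both $g$ and $1/g$ are bounded. On the sum $\mathcal H^2\oplus\mathcal H^2$ of two Hardy spaces, let $E$ be multiplication by

$$\begin{pmatrix}\ell&d/g\\ zg&-\ell\end{pmatrix}.$$

On the circle this matrix has determinant of modulus 1 and squared Frobenius norm $2|f|^2+2|1-f^2|=2\cosh2\tau$. Thus $|E|=e^\tau$.

For $w=(\ell/z,g)$ and $c=(1,0)$ we find $Ew=c$ and $Ec=zw$. So $w$ is cyclic, and we take $w_0\parallel w$. Since $\ell(0)=0$, Proposition 2.1(a) gives inductively $w_k\parallel z^kw$ and $c_k\parallel z^kc$. Hence $V=0\oplus\mathcal H^2$, $B$ is multiplication by $-\ell$, and

$$\rho(B)/|E|=e^{-\tau}\cosh\tau\to1\qquad(\tau\to0).$$

In (b) and (c), $E$ will be multiplication by $\lambda$ in $L^2(\sigma_0)$, with $w_0=1$ and $|E|=1$. Let $\sigma_k$ be the spectral measure of $(B_k,w_k)$, and put

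$$G_k(z)=\langle(z-B_k)^{-1}w_k,w_k\rangle,\qquad F_k(z)=\langle(z-B_k)^{-1}c_k,c_k\rangle .$$

By Proposition 2.1(a), $F_k$ is the Cauchy transform of $\lambda^2\sigma_k/m_k$, where $m_k=\int\lambda^2d\sigma_k$. Together with the Schur complement formula this gives

$$m_kF_k=z^2G_k-z-\int\lambda\,d\sigma_k,\qquad a_k^2G_{k+1}=z-b_k-1/F_k.\tag{3.1}$$

Here $a_k=|Q_{k+1}Ec_k|$ and $b_k=\langle Ec_k,c_k\rangle$. The constants in (3.1) are also determined by the requirement $F_k,G_{k+1}\sim1/z$ at infinity.

(b): Put $\alpha=(1-t)/2$, $m=(1+t)^3/8$, and

$$\Gamma(x)=\frac{x+\alpha-(x+\alpha t)\chi(x)}{2\alpha x},\qquad\chi(x)=\Big(\frac{x-1}{x-t^2}\Big)^{1/2},$$

where $\chi$ is analytic off $[t^2,1]$ and $\chi(\infty)=1$. The singularity at $0$ is removable, and $\Gamma\sim1/x$ at infinity. Thus $\Gamma$ is the Cauchy transform of the probability density $(x+\alpha t)|\chi(x)|/(2\pi\alpha x)$ on $[t^2,1]$.

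Divide the mass at $x$ between the points $\pm\sqrt x$ in the proportions $\frac12(1\pm t/\sqrt x)$. This defines $\sigma_0$, with support $t\le|\lambda|\le1$ and $G_0(z)=(z+t)\Gamma(z^2)$. Expanding gives

$$(x-t^2)(x\Gamma-1)(1-\alpha\Gamma)=\frac{(x-\alpha)^2(x-t^2)-(x+\alpha t)^2(x-1)}{4\alpha x}=m .$$

Hence (3.1) yields by induction $a_k^2=\alpha$ and

$$G_k=\big(z+(-1)^kt\big)\Gamma(z^2),\qquad mF_k=\big(z+(-1)^kt\big)\big(z^2\Gamma(z^2)-1\big).\tag{3.2}$$

If $K_k=V_k$, then $B_k$ is invertible, so $K_{k+1}=V_{k+1}$ by Proposition 2.1(b). Therefore $(B_k,w_k)$ is unitarily equivalent to $((-1)^kE,w_0)$ for every $k$. In particular $|Bv|=\lim|B_kv|\ge t|v|$ for $v\in V$. It remains to show that $V\ne\{0\}$.

Suppose $V=\{0\}$. Let $T_k$ be the compression of $E$ to $V_k^\perp$, and let $S_k=Q_kE|_{V_k^\perp}$. For $j<k$ the equivalence just noted gives

$$|S_kc_j|=\sqrt\alpha\,|Q_kw_{j+1}|=\sqrt\alpha\,|Q_{k-j-1}w_0| .$$

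As $Q_nw_0\to0$, the Frobenius norm satisfies $|S_k|_F^2=o(k)$.

For nonreal $z$, Gaussian elimination on the compression of $(z-E)^{-1}$ to $V_k^\perp$ has the pivots $F_0,\dots,F_{k-1}$. Hence

$$\prod_{j<k}F_j(z)^{-1}=\det\big(z-T_k-S_k^*(z-B_k)^{-1}S_k\big).$$

The matrix on the right differs from $z-T_k$ by $o(k)$ in trace norm, and both have inverses of norm at most $1/|\operatorname{Im}z|$. Using $|\det(I+M)|\le\exp|M|_{\rm tr}$ in both directions, we get

$$|F_0(z)F_1(z)|^{-1}=\lim_k|\det(z-T_{2k})|^{1/k}.$$

Since $T_{2k}$ is Hermitian, $|F_0F_1|$ must be nonincreasing along $z=t+iy$, $y>0$.

On the other hand, (3.2) gives $F_0F_1=(\varphi/2\alpha m)^2$, where, with $x=z^2$ and principal roots,

$$\varphi=(x-\alpha)\sqrt{x-t^2}-(x+\alpha t)\sqrt{x-1}.$$

At $z=t+iy$, as $y\downarrow0$,

$$|\varphi|=(t^2+\alpha t)\sqrt{1-t^2}+(\alpha-t^2)\sqrt{ty}+O(y).$$

Since $\alpha-t^2=\frac12(1-2t)(1+t)>0$, this is a contradiction.

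(c): Let $J=[\frac14,1]$, let $\omega$ be its arcsine distribution, and take $\sigma_0=(1-\varepsilon)\omega+\varepsilon\delta_t$. We show that for small $\varepsilon$ the isolated eigenvalue never reaches $J$.

The map $z=\frac58+\frac3{16}(\zeta+\zeta^{-1})$ takes the unit disc onto the complement of $J$, and normalized arc length to $\omega$. It sends $0$ to $\infty$, $-\frac13$ to $0$, and some $-s\in(-1,-\frac13)$ to $t$. The function

$$\Phi(\zeta)=\zeta^2\,\frac{3+\zeta}{1+3\zeta}$$

has modulus 1 on the circle, and

$$|\Phi(-s)|=1+\frac{(1-s)^3}{3s-1}>1 .$$

Choose $t'\in(t,\frac14)$ with $\gamma:=(t'/t)^2|\Phi(-s)|^{-2}<1$. Put $C=2/(1-s^2)$, and choose $\varepsilon>0$ with $2C\varepsilon/(1-\gamma)\le t'-t$. In particular $C\varepsilon<\frac12$.

We claim that outside $J$ the measure $\sigma_k$ consists of one atom $t_k$, of mass $p_k$, where

$$t\le t_k\le t+2\sum_{j<k}p_j\le t',\qquad0<p_k\le C\varepsilon\gamma^k.\tag{3.3}$$

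This holds for $k=0$. Assume it for all $j<k$.

The residue of $F_j$ at $t_j$ is $t_j^2p_j/m_j\le p_j<\frac12$. On $(t_j,\frac14)$ the function $F_j$ decreases from $+\infty$ and satisfies $F_j(z)<p_j/(z-t_j)-\frac12$. So it has a zero $t_{j+1}\in(t_j,t_j+2p_j)$, and it has no other zero off $J$. By (3.1), this is the only point of the support of $\sigma_{j+1}$ off $J$. The first half of (3.3) follows.

By the exponential representation [1], $\log(-F_j)$ is, up to normalization, the Cauchy integral of the boundary values of $\pi^{-1}\arg(-F_j)\in[0,1]$. Here it reads

$$F_j(z)=\frac{z-t_{j+1}}{z-t_j}\,f_j(z),\qquad f_j(z)=\frac1{z-1}\exp\int_J\frac{\theta_j(\lambda)\,d\lambda}{\lambda-z},\qquad0\le\theta_j\le1 .$$

In particular $|f_j|$ increases on $(-\infty,\frac14)$. Comparing residues in (3.1), we find

$$p_{j+1}=\frac{t_j^2\,p_j}{m_ja_j^2\,|f_j(t_j)f_j(t_{j+1})|}.$$

With $\psi=\prod_{j<k}a_j\sqrt{m_j}\,f_j$, this gives

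$$p_k\le\varepsilon\,(t')^{2k}/\psi(t)^2.\tag{3.4}$$

Taking imaginary parts in (3.1) shows that, almost everywhere on $J$, the density of $\sigma_{j+1}$ is that of $\sigma_j$ multiplied by $\lambda^2/(m_ja_j^2|F_j|^2)$. Since $|F_j|\le|f_j|$ there and $\sigma_k$ has mass 1,

$$\int_J\Big|\frac{\lambda^k}{\psi(\lambda+i0)}\Big|^2d\omega\le\frac1{1-\varepsilon}\le2 .\tag{3.5}$$

Consider $h(\zeta)=z^k\Phi(\zeta)^k/\psi(z)$. It is the bounded analytic function $(z(z-1)\Phi)^k$ times the exponential of an analytic function with bounded imaginary part. So $h$ is in the Smirnov class. A function of that class with boundary values in $L^2$ belongs to $\mathcal H^2$ [4]. Thus (3.5) gives $|h(-s)|^2\le2/(1-s^2)=C$. Together with (3.4), this yields $p_k\le C\varepsilon\gamma^k$ and proves (3.3).

Finally, let $v_k\in V_k$ be a unit eigenvector of $B_k$ for $t_k$. Since $E\ge\frac14I-(\frac14-t)v_0v_0^*$ and $\langle Ev_k,v_k\rangle\le t'$,

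$$|\langle v_k,v_0\rangle|^2\ge\frac{1/4-t'}{1/4-t}>0 .$$

Any weak limit point of the $v_k$ is therefore a nonzero vector of $V$. As $E\ge tI$, we conclude that $\rho(B)\ge t$. ∎

In example (a) we have $E^2=zI$, so $\rho(E)=1$, while $\rho(E_\infty)=\cosh\tau$. Although the updates never increase the norm of the error operator, in the limit they can multiply its spectral radius by an arbitrarily large factor.

The examples also describe large matrices. If $E$ is replaced by its compression to $\operatorname{span}\{r_0,\dots,E^{n-1}r_0\}$, then $c_0,\dots,c_{k-1}$ are unchanged as long as $2k<n$. The finite run thus follows the infinite one for about $n/2$ sweeps.

## REFERENCES

1 Aronszajn, N. and Donoghue, W. F., On exponential representations of analytic functions in the upper half-plane with positive imaginary part, *J. Analyse Math.* 5:321–388 (1956/57).

2 Conn, A. R., Gould, N. I. M., and Toint, Ph. L., Convergence of quasi-Newton matrices generated by the symmetric rank one update, *Math. Programming* 50:177–195 (1991).

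3 Dennis, J. E. and Schnabel, R. B., *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, 1983.

4 Duren, P. L., *Theory of $H^p$ Spaces*, Academic Press, New York, 1970.

5 Eirola, T. and Nevanlinna, O., Accelerating with rank-one updates, *Linear Algebra Appl.* 121:511–520 (1989).

6 Kautsky, J. and Golub, G. H., On the calculation of Jacobi matrices, *Linear Algebra Appl.* 52/53:439–455 (1983).

7 Lorentz, G. G., Approximation by incomplete polynomials (problems and results), *Padé and Rational Approximation*, E. B. Saff and R. S. Varga, eds., Academic Press, New York, 1977, pp. 289–302.

8 Mannel, F., On the convergence of the Broyden-like method and the Broyden-like matrices, preprint, University of Graz.

9 Mourre, E., Absence of singular continuous spectrum for certain self-adjoint operators, *Comm. Math. Phys.* 78:391–408 (1981).

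10 Vuik, C. and van der Vorst, H. A., A comparison of some GMRES-like methods, *Linear Algebra Appl.* 160:131–162 (1992).

11 Yang, U. M. and Gallivan, K. A., A new family of preconditioned iterative solvers for nonsymmetric linear systems, *Appl. Numer. Math.* 19:287–317 (1995).
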